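\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\tL}{\tilde L}
\newcommand{\tmu}{\tilde\mu}
\newcommand{\norm}[1]{\|#1\|}

\title{Level Set Teleportation:\\ Tight Rates with and without Hessian Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Level set teleportation moves an iterate of gradient descent (GD) to the
steepest point of its sub-level set. For convex functions with
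$(\tL,\tmu)$-stable Hessians, the best known guarantee is that
$O((\tL/\tmu)\log(1/\epsilon))$ teleportations give accuracy $\epsilon$. We
prove that the same algorithm needs only
$O(\min\{\tL,1/\tmu\}\log(1/\epsilon))$, and we give a matching lower bound in
two dimensions. The new factor is at most the square root of the old one, and
either of the two stability inequalities suffices by itself. Our analysis also
applies without stability and without convexity. If $f$ is coercive and has
$p+1$ continuous derivatives, then $N$ teleportations bring the \emph{global}
optimality gap to $O(N^{-p})$, which is tight in the worst case. Convergence is
linear for every coercive real-analytic function. For polynomials, the linear
rate depends only on the degree.
\end{abstract}

\section{INTRODUCTION}

A step of gradient descent (GD) on a smooth function $f$ guarantees a decrease
that scales with the squared gradient norm. Level set teleportation makes this
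guarantee as large as possible. At each iteration $k$ in a schedule $\calT$, it
replaces $w_k$ with
\begin{equation}\label{eq:teleport}
  w_k^+\in\operatorname*{arg\,max}\{\norm{\nabla f(w)} : f(w)\le f(w_k)\}
\end{equation}
before the gradient step is taken.

Fast rates for teleportation have so far come from Newton's method. The
gradient at $w_k^+$ is an eigenvector of the Hessian, so the next step is a
rescaled Newton step whenever the eigenvalue is positive
\citep{zhao2022,zhao2024}. \citet[Theorems 2.10 and 2.11]{mishkin2025} turn
this into a global result for $L$-smooth convex functions with
$(\tL,\tmu)$-stable Hessians. With Armijo line-search, their explicit bound is
\begin{equation}\label{eq:previous}
  f(w_K)-f(w^*)\le 2LR^2\Big[\sum_{k\notin\calT}(1-\tmu/\tL)^{-n_k}\Big]^{-1}.
\end{equation}
Here $R$ is the radius of the initial sub-level set and $n_k$ counts the
teleportations after iteration $k$. The ratio $\tL/\tmu$ is inherited from the
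analysis of Newton's method \citep{karimireddy2018,gower2019}. This leaves open
whether the ratio describes teleportation correctly, and whether stability or
convexity is needed for a speed-up.

We answer both questions without using the Newton direction. A short
line-search step indicates high curvature. For many functions, high curvature
forces a much larger gradient nearby. But all nearby points were feasible for
an earlier teleportation, so their gradients are no larger than the one found
then. Thus, either the maximal gradient norm falls or the step-size grows. A
single potential tracks both effects and gives the following results for the
unmodified algorithm.
\begin{itemize}
\item We replace $\tL/\tmu$ by $O(\min\{\tL,1/\tmu\})$ for every schedule
  (Theorems~\ref{thm:main} and~\ref{thm:combined}). Linear convergence needs
  only one half of Hessian stability.
\item For non-convex functions, we prove an $O(N^{-p})$ rate on the global
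  optimality gap under smoothness of order $p$. We obtain linear rates for
  polynomials and real-analytic functions (Theorems~\ref{thm:smooth}
  and~\ref{thm:analytic}).
\item We construct convex functions on $\R^2$ for which the stability rate and
  the $O(N^{-p})$ rate are attained up to constants (Theorems~\ref{thm:lower}
  and~\ref{thm:lower-smooth}).
\end{itemize}
As in~\eqref{eq:previous}, our bounds count calls to an oracle
for~\eqref{eq:teleport}. They do not bound the cost of that oracle, which
solves a non-concave maximization problem.

\subsection{Additional Related Work}

\textbf{Teleportation}: \citet{armenta2020} move the weights of a network by
random symmetries, and \citet{zhao2022} choose the symmetry that maximizes the
gradient norm. The latter also show that, on a quadratic, teleportation selects
a point of the level set nearest to the minimizer. That distance plays a
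central role in our analysis. \citet{zhao2024} prove stationarity guarantees
for non-convex functions and a mixed linear/quadratic bound for strongly convex
functions with Lipschitz Hessian.

\medskip\noindent
\textbf{Hessian Stability}: \citet{karimireddy2018} introduce stability to
analyze Newton's method, building on the quasi-self-concordance of
\citet{bach2010}. We use the two-constant form of \citet{gower2019}. On
$M$-quasi-self-concordant functions, trust-region and regularized Newton
methods need $O(MR\log(1/\epsilon))$ steps \citep{karimireddy2018,doikov2023}.
Acceleration reduces $MR$ to $(MR)^{2/3}$, up to logarithms \citep{carmon2020}.

\medskip\noindent
\textbf{Higher-Order Smoothness}: The basic tensor method of order $p$ has rate
$O(N^{-p})$ on convex functions, and accelerated versions are faster
\citep{nesterov2006,nesterov2021}. \citet{mishchenko2023} analyzes regularized
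Newton steps by separating those that shrink the gradient from those that
decrease the objective. Our potential expresses a similar trade-off.
\citet{davis2026} prove nearly linear local convergence of adaptive GD under
convexity and quartic growth. Our guarantees for degenerate minimizers are
global, but use a much stronger oracle.

\section{LEVEL SET TELEPORTATION}\label{sec:teleport}

Throughout, $f:\R^d\to\R$ is coercive and twice differentiable, $w^*$ is a
global minimizer, and $\delta_k=f(w_k)-f(w^*)$, with $\delta_0>0$. Norms are
Euclidean and $\ball(x,\sigma)$ is a closed ball. Define
\[
  \calS(s)=\{w:f(w)-f(w^*)\le s\},\qquad
  G(s)=\max_{w\in\calS(s)}\norm{\nabla f(w)},\qquad \calS_0=\calS(\delta_0).
\]
We assume $\norm{\nabla^2f}\le L$ on $\calS_0$. Convexity is assumed only where
stated. The inner and outer radii of $\calS_0$ are
\[
  r=\min\{\norm{w-w^*}:f(w)\ge f(w_0)\},\qquad
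  R=\max_{w\in\calS_0}\norm{w-w^*},
\]
so that $r\le\norm{w_0-w^*}\le R$.

We study Algorithm~1 of \citet{mishkin2025} with line-search. Fix any schedule
$\calT\subseteq\{0,\dots,K-1\}$ and let $N=|\calT|$. If $k\in\calT$, then
$w_k^+$ is any solution of~\eqref{eq:teleport}. Otherwise $w_k^+=w_k$. The
update is $w_{k+1}=w_k^+-\eta_k\nabla f(w_k^+)$, where $\eta_k$ is the largest
$\eta$ such that
\begin{equation}\label{eq:armijo}
  f(x-\eta\nabla f(x))\le f(x)-\tfrac{\eta}{2}\norm{\nabla f(x)}^2
\end{equation}
holds at $x=w_k^+$. If $w_k^+$ is stationary, then $w_{k+1}=w_k^+$.

For a non-stationary $x\in\calS_0$ with step-size $\eta$ chosen in this way, we
write
\[
  \gamma=\norm{\nabla f(x)},\qquad t=\eta\gamma,\qquad
  h(s)=f\big(x+s\nabla f(x)/\gamma\big).
\]
Thus $t$ is the length of the step. We first collect standard facts about the
line-search.

\begin{lemma}\label{lem:armijo}
We have $t\ge\gamma/L$ and $h(-t)=h(0)-\gamma t/2$. There is $\xi\in(-t,0)$
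with $h''(\xi)=\gamma/t$. Moreover, $\delta_0\le Lr^2/2$ and
$G(\delta_0)\le Lr$.
\end{lemma}

Teleportation can move the iterates a long way. Even so, each decrease in the
objective places all later iterates deeper inside the earlier sub-level sets.

\begin{lemma}\label{lem:layers}
We have $G(s)\ge s/r$ for $0<s\le\delta_0$. If
$\delta_0\ge s_0\ge\dots\ge s_n>0$ and
$\sigma=\sum_{i<n}(s_i-s_{i+1})/G(s_i)$, then $\sigma\le r$ and
$\ball(x,\sigma)\subseteq\calS(s_0)$ for every $x\in\calS(s_n)$.
\end{lemma}

All further assumptions on $f$ enter through one property, which says that a
short step implies a large gradient nearby.

\begin{definition}\label{def:growth}
Let $A>0$, $\alpha\in(0,1]$, and $\tau\in(0,\infty]$. We say $f$ has
\emph{$(A,\alpha,\tau)$-growth} at a non-stationary $x\in\calS_0$ if
\[
  \Gamma:=\max_{w\in\ball(x,\sigma)}\norm{\nabla f(w)}
  \ge\gamma\Big(\frac{\sigma}{At}\Big)^{\alpha}
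\]
whenever $0<\sigma\le\tau$ and $\ball(x,\sigma)\subseteq\calS_0$.
\end{definition}

We allow inexact oracles in the next result. For $\theta\in(0,1]$, call a
teleportation \emph{$\theta$-approximate} if $f(w_k^+)\le f(w_k)$ and
$\norm{\nabla f(w_k^+)}\ge\theta G(\delta_k)$. Elsewhere $\theta=1$ unless we
say otherwise.

\begin{proposition}\label{prop:potential}
Suppose $\delta_K>0$, every teleportation is $\theta$-approximate, and $f$ has
$(A,\alpha,\tau)$-growth at $w_k^+$ for each $k\in\calT$. Then
\[
  N\le\Big\lceil\frac{2eA}{\theta^{1+1/\alpha}}\Big\rceil
  \Big(\frac r\tau+\frac2\alpha\log\frac{3Lr^2}{\theta\delta_K}\Big).
\]
\end{proposition}

When $\alpha=\theta=1$, the potential in the proof is the smallest step-size of
any remaining teleportation step, divided by the current maximal gradient norm.
It never decreases, and it grows by a factor $e$ over all but $r/\tau$ blocks
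of $\lceil 2eA\rceil$ teleportations. No individual step has to contract the
optimality gap by a fixed factor.

\subsection{Convergence under One-Sided Hessian Stability}

Let $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. We treat the two parts
of Hessian stability as separate conditions.

\begin{definition}
A convex $f$ is \emph{$\tL$-upper stable}, with $\tL\ge1$, if
\begin{equation}\label{eq:upper}
  D_f(y,x)\le\tfrac{\tL}{2}\norm{y-x}^2_{\nabla^2f(x)}
  \quad\text{for all }x,y\in\calS_0.
\end{equation}
It is \emph{$\tmu$-lower stable}, with $0<\tmu\le1$, if
\begin{equation}\label{eq:lower}
  D_f(y,x)\ge\tfrac{\tmu}{2}\norm{y-x}^2_{\nabla^2f(x)}
  \quad\text{for all }x,y\in\calS_0.
\end{equation}
\end{definition}

The restrictions $\tmu\le1\le\tL$ are forced by letting $y\to x$. The
bound~\eqref{eq:previous} uses both inequalities, together with non-degeneracy
of the Hessian. Each inequality alone implies growth.

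\begin{lemma}\label{lem:stable-growth}
At every non-stationary point of $\calS_0$, upper stability implies
$(e^{-2},1/(4\tL),\infty)$-growth and lower stability implies
$(2/\tmu,1,\infty)$-growth.
\end{lemma}

This leads to our main result. Set $\tL=\infty$ if $f$ is not upper stable and
$\tmu=0$ if it is not lower stable, and define
\[
  Q=\min\{8\tL,\;24/\tmu\}.
\]

\begin{theorem}\label{thm:main}
Let $f$ be convex and either upper or lower stable. For every schedule with $N$
teleportations,
\begin{equation}\label{eq:main}
  \delta_K\le 3Lr^2\,e^{-N/Q}.
\end{equation}
If $f$ is lower stable, then also
\begin{equation}\label{eq:main-relative}
  \delta_K\le 50\,\tmu^{-2}\,e^{-N/Q}\,\delta_0.
\end{equation}
\end{theorem}

Since $Q\le14(\tL/\tmu)^{1/2}$, the dependence on the stability ratio improves
at least quadratically. The gain is larger when only one constant is bad. For
example, let $f(w)=\norm{Xw-y}_4^4$ with $X$ of full column rank. The identity
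\[
  (a+b)^4-a^4-4a^3b=2a^2b^2+b^2(2a+b)^2
\]
shows that $\tmu=1/3$ is valid, so $Q\le72$ for all data. If $Xw=y$ is
solvable, then $\nabla^2f(w^*)=0$. Upper stability fails in that case
and~\eqref{eq:previous} does not apply.

Accounting for the ordinary GD steps gives a combined sub-linear/linear rate.

\begin{theorem}\label{thm:combined}
Let $f$ be convex and lower stable, and let $n_k=|\{i\in\calT:i>k\}|$. For
every schedule,
\[
  \delta_K\le 4LR^2\Big[K+\frac{\tmu^2}{100}\sum_{k=0}^{K-1}e^{n_k/(2Q)}\Big]^{-1}.
\]
\end{theorem}

\begin{remark}
We have not optimized the constants. For short runs or moderate $\tL/\tmu$, the
right-hand side of~\eqref{eq:previous} can be smaller than ours. Both results
concern the same iterates, so the better bound may always be used.
\end{remark}

Logistic regression is the standard example of Hessian stability, but the
general bounds on its stability constants are exponential in the diameter of
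$\calS_0$ \citep{karimireddy2018}. Checking growth directly avoids this loss.

\begin{proposition}\label{prop:qsc}
Let $f\in C^3$ be convex with $|D^3f(w)[v]^3|\le M\,D^2f(w)[v]^2$ for all $w$
and all unit vectors $v$. If $\delta_K>0$, then
\[
  N\le22Mr+44\log(3Lr^2/\delta_K).
\]
\end{proposition}

For logistic regression, one can take $M$ to be the largest norm of a feature
vector \citep{bach2010}. Here $M$ multiplies only the inner radius, and the
product $Mr$ does not multiply the logarithm.

\subsection{Convergence for Non-Convex Functions}

Proposition~\ref{prop:potential} does not require convexity. For polynomials,
growth follows from Bernstein's classical inequality. For other smooth
functions, it follows on small balls by Taylor approximation, as in the usual
proofs of Landau--Kolmogorov inequalities. For $f\in C^{p+1}$, define
\[
  H_p=\max\{|D^{p+1}f(w)[v]^{p+1}| : w\in\calS_0,\ \norm v=1\}.
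\]

\begin{theorem}\label{thm:smooth}
Let $p\ge2$ be an integer and let $f\in C^{p+1}$, not necessarily convex. For
every schedule with $N\ge1$,
\[
  \delta_K\le\max\Big\{H_p\,r^{p+1}\Big(\frac{60}{N}\Big)^p,\;
  3Lr^2e^{-N/(44p)}\Big\}.
\]
If $f$ is a polynomial of degree at most $p$, then
$\delta_K\le3Lr^2e^{-N/(22p)}$.
\end{theorem}

The algorithm does not use $p$ or $H_p$, so the theorem holds for all
admissible orders at once. For polynomials, the exponent is independent of the
dimension and the coefficients. Linear convergence extends to analytic
functions, with an exponent that depends on the function.

\begin{theorem}\label{thm:analytic}
Let $f$ be real-analytic, not necessarily convex. There are $C,c>0$, depending
only on $f$ and $w_0$, such that $\delta_K\le Ce^{-cN}$ for every schedule.
\end{theorem}

This covers soft-plus networks of any depth with weight decay and squared or
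cross-entropy loss. It allows spurious local minima, as well as degenerate and
non-isolated global minima.

\subsection{Approximate Teleportation}

Our proofs need more than a KKT point of~\eqref{eq:teleport}, but they do not
need an exact maximizer.

\begin{corollary}\label{cor:approx}
With $\theta$-approximate teleportation,
$\delta_K\le(3Lr^2/\theta)\,e^{-N/Q_\theta}$ in each of the following cases:
\begin{enumerate}
\item $f$ is convex and lower stable, and $Q_\theta=24/(\tmu\theta^2)$;
\item $f$ is a polynomial of degree at most $p$, and $Q_\theta=24p/\theta^2$;
\item $f$ is convex and upper stable, $\theta\ge1-1/(20\tL)$, and
  $Q_\theta=8\tL$.
\end{enumerate}
\end{corollary}

\section{LOWER BOUNDS}\label{sec:lower}

We now show that the rates above describe the worst case for this algorithm.
In both results it teleports at every iteration, so $N=K$. The bounds hold for
every choice of maximizers in~\eqref{eq:teleport}.

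\begin{theorem}\label{thm:lower}
There are absolute constants $C,Q_0$ with the following property. For all
$(\tL,\tmu)$ with $Q_0\le Q<\infty$ and all $K\ge1$, there are a strongly convex
$f\in C^\infty(\R^2)$ and a point $w_0$ such that~\eqref{eq:upper}
and~\eqref{eq:lower} hold, $Lr^2\le CQ\delta_0$, and
\[
  \delta_K\ge\tfrac12\,e^{-CK/Q}\,\delta_0.
\]
\end{theorem}

Together with~\eqref{eq:main-relative}, this determines the worst-case number
of teleportations needed for $\delta_K\le\epsilon\delta_0$ under Hessian
stability. For $Q\ge Q_0$ and $\epsilon\le\min\{\tmu,1/4\}$, it is
\[
  \Theta\big(\min\{\tL,1/\tmu\}\log(1/\epsilon)\big).
\]

\begin{theorem}\label{thm:lower-smooth}
For each $p\ge2$ there is $c_p>0$ with the following property. For all $K\ge1$,
there are a strongly convex $f\in C^\infty(\R^2)$ and a point $w_0$ such that
$Lr^2\le CK\delta_0$, with $C$ absolute, and
\[
  \delta_K\ge\delta_0/4\ge c_p\,H_p\,r^{p+1}K^{-p}.
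\]
\end{theorem}

On these functions, the exponential term in Theorem~\ref{thm:smooth} is
$o(\delta_0)$ as $K\to\infty$. The first term is therefore tight up to a factor
depending on $p$, even for convex functions.

Both theorems use one construction. Its level sets are curved pentagons that
rotate as they shrink. Along each side, the gradient norm increases towards one
corner, so teleportation always lands next to a corner. The negative gradient
points across the spiral traced by that corner, and the line-search stops soon
after crossing it. Rounding the corners to relative width $\omega$ limits the
relative progress of each step to $O(\omega)$.

\section{CONCLUSION}

Under Hessian stability, the complexity of GD with teleportation is governed by
the smaller of $\tL$ and $1/\tmu$, where earlier bounds used their product. The
improvement comes from comparing maximal gradient norms across nested sub-level
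sets. The same comparison gives tight global rates under higher-order
smoothness and linear rates for analytic functions, without convexity. These
guarantees also show how much of the work the oracle does. It remains open to
identify broad problem classes on which constant-factor approximate
teleportation is cheap.

\appendix

\section{LEVEL SET TELEPORTATION: PROOFS}

\begin{proof}[Proof of Lemma~\ref{lem:armijo}]
In terms of the step length $s$, condition~\eqref{eq:armijo} reads
$h(-s)\le h(0)-\gamma s/2$. It holds for small $s>0$. It fails for large $s$
because $f$ is bounded below. Hence a largest length $t$ exists, and continuity
gives equality at $t$. Taylor's theorem gives
$h(-t)=h(0)-\gamma t+h''(\xi)t^2/2$ for some $\xi\in(-t,0)$, so
$h''(\xi)=\gamma/t$.

Let $b$ be the first positive number with $h(-b)=h(0)$, which exists by
coercivity. The corresponding segment lies in $\calS_0$, so
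\[
  h(-s)\le h(0)-\gamma s+Ls^2/2\qquad(0\le s\le b).
\]
Taking $s=b$ gives $b\ge2\gamma/L$. Taking $s=\gamma/L$ then shows that this
length is accepted, so $t\ge\gamma/L$. In particular,
$\gamma^2/(2L)\le\gamma t/2\le\delta_0$.

Finally, $\ball(w^*,r)$ lies in $\calS_0$ and contains a point with value
$f(w_0)$. Taylor's theorem at $w^*$ gives $\delta_0\le Lr^2/2$. Therefore
$\gamma\le Lr$ at every point of $\calS_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
For the moment, allow $s_n=0$. Take $x\in\calS(s_n)$ and any $y$ with
$f(y)-f(w^*)\ge s_0$. Let $z_i$ be the first point on the segment from $x$ to
$y$ where the optimality gap equals $s_i$. These points occur in the order
$z_n,\dots,z_0$, and $[x,z_i]\subseteq\calS(s_i)$. Thus
\begin{equation}\label{eq:layer}
  s_i-s_{i+1}\le G(s_i)\norm{z_i-z_{i+1}}.
\end{equation}
Choose $n=1$, $s_1=0$, $x=w^*$, and $y$ attaining the minimum that defines $r$.
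This gives $G(s)\ge s/r$.

In general, dividing~\eqref{eq:layer} by $G(s_i)$ and summing gives
$\norm{y-x}\ge\sigma$. So the open ball of radius $\sigma$ around $x$ lies in
the closed set $\calS(s_0)$, and hence so does $\ball(x,\sigma)$. The same
choice of $x$ and $y$ as before gives $\sigma\le r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:potential}]
The right-hand side is positive because $\delta_K\le Lr^2/2$, so assume
$N\ge1$. Let $k_0<\dots<k_{N-1}$ be the elements of $\calT$. For $i<N$, write
$s_i=\delta_{k_i}$, $G_i=G(s_i)$, and $x_i=w_{k_i}^+$. Let $\gamma_i$ and $t_i$
be the gradient norm and step length at $x_i$, and set $s_N=\delta_K$.

The objective never increases, so $s_i$ and $G_i$ are non-increasing and
$s_i-s_{i+1}\ge\gamma_it_i/2$. Since $\gamma_i\ge\theta G_i$,
Lemma~\ref{lem:layers} gives
\begin{equation}\label{eq:step-layer}
  \frac{\theta t_i}{2}\le\frac{s_i-s_{i+1}}{G_i}\le r.
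\end{equation}
For $j<N$, define
\[
  m_j=\min_{j\le i<N}t_iG_i^{-1/\alpha},\qquad \Phi_j=m_jG_j^{-1/\alpha}.
\]
Both sequences are non-decreasing.

\emph{Progress over one block.}
Let $n=\lceil2eA\theta^{-1-1/\alpha}\rceil$ and suppose $j+n<N$.
By~\eqref{eq:step-layer},
\begin{equation}\label{eq:sigma}
  \sigma_j:=\sum_{i=j}^{j+n-1}\frac{s_i-s_{i+1}}{G_i}
  \ge\frac{\theta n}{2}\,m_j\,G_{j+n}^{1/\alpha}.
\end{equation}
Suppose $\sigma_j\le\tau$, and take any $i$ with $j+n\le i<N$. Then
$x_i\in\calS(s_{j+n})$, so Lemma~\ref{lem:layers} gives
$\ball(x_i,\sigma_j)\subseteq\calS(s_j)$. The gradient norm on this ball is at
most $G_j$, and growth at $x_i$ implies
\[
  G_j\ge\theta G_i\Big(\frac{\sigma_j}{At_i}\Big)^\alpha,
  \qquad\text{that is,}\qquad
  t_iG_i^{-1/\alpha}\ge\frac{\theta^{1/\alpha}\sigma_j}{A}\,G_j^{-1/\alpha}.
\]
Minimize over $i$, multiply by $G_{j+n}^{-1/\alpha}$, and use~\eqref{eq:sigma}:
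\[
  \Phi_{j+n}\ge\frac{\theta^{1+1/\alpha}n}{2A}\,\Phi_j\ge e\,\Phi_j.
\]

\emph{Counting blocks.}
Let $b=\lfloor(N-1)/n\rfloor$. By Lemma~\ref{lem:layers}, the numbers
$\sigma_0,\sigma_n,\dots,\sigma_{(b-1)n}$ sum to at most $r$. At most $r/\tau$
of them exceed $\tau$. Since $\Phi$ does not decrease on those blocks,
$\Phi_{bn}\ge e^{b-r/\tau}\Phi_0$.

Lemma~\ref{lem:armijo} gives $t_i\ge\theta G_i/L$ and $G_i\le Lr$. As
$\alpha\le1$, it follows that
\[
  \Phi_0\ge\frac\theta L(Lr)^{1-1/\alpha}(Lr)^{-1/\alpha}
  =\theta r(Lr)^{-2/\alpha}.
\]
On the other hand, \eqref{eq:step-layer} and $G_{bn}\ge\delta_K/r$ give
\[
  \Phi_{bn}\le t_{bn}G_{bn}^{-2/\alpha}
  \le\frac{2r}{\theta}\Big(\frac r{\delta_K}\Big)^{2/\alpha}.
\]
Combining these three estimates,
\[
  b+1\le\frac r\tau+\frac2\alpha\log\frac{Lr^2}{\delta_K}+\log\frac{2e}{\theta^2}.
\]
The result follows from $N\le n(b+1)$ and
$\log(2e/\theta^2)\le(2/\alpha)\log(3/\theta)$.
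\end{proof}

In the growth proofs below, we fix $x$ and $\sigma$ with
$\ball(x,\sigma)\subseteq\calS_0$. We use $\gamma,t,h,\xi$ from
Lemma~\ref{lem:armijo} and $\Gamma$ from Definition~\ref{def:growth}. Note that
$\gamma\le\Gamma$ and $|h'|\le\Gamma$ on $[-\sigma,\sigma]$. In particular, if
$A\ge1$, then the growth inequality needs checking only for $\sigma>t$.

\subsection{Convergence under One-Sided Hessian Stability: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:stable-growth}]
\emph{Upper stability.}
Let $s\in[0,\sigma]$ and $\ell=\max\{s,t\}$. The point with parameter $s$ lies
in the ball. The point with parameter $-\ell$ either lies in the ball or is the
result of the line-search. So both are in $\calS_0$. Since
$h(-t)=h(0)-\gamma t/2$ and $\ell\ge t$, convexity gives
\[
  h(-\ell)\ge h(0)-\gamma\ell/2,\qquad h(0)\ge h(s)-sh'(s).
\]
Using these inequalities in~\eqref{eq:upper},
\[
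  \frac{\tL}{2}(s+\ell)^2h''(s)\ge h(-\ell)-h(s)+(s+\ell)h'(s)
  \ge\ell\big(h'(s)-\gamma/2\big).
\]
As $h'(s)\ge\gamma$, we may divide by $h'(s)-\gamma/2$ and integrate. With
$z=\sigma/t$,
\[
  \tL\log\frac{h'(\sigma)-\gamma/2}{\gamma/2}
  \ge\int_0^\sigma\frac{2\max\{s,t\}}{(s+\max\{s,t\})^2}\,ds
  =\begin{cases}2z/(1+z)&z\le1,\\[2pt] 1+\frac12\log z&z\ge1.\end{cases}
\]
For $z\le1$ we have $2z/(1+z)=1+\tanh(\frac12\log z)\ge1+\frac12\log z$. So the
integral is at least $\frac12\log(e^2z)$ in both cases. By the AM--GM
inequality,
\[
  \Gamma\ge h'(\sigma)\ge\frac\gamma2\Big(1+(e^2z)^{1/(2\tL)}\Big)
  \ge\gamma\,(e^2z)^{1/(4\tL)}.
\]

\emph{Lower stability.}
Assume $\sigma>t$, so that $|\xi|<\sigma$. Apply~\eqref{eq:lower} with base
point $\xi$ and targets $\pm\sigma$. Since $h''(\xi)=\gamma/t$,
\[
  \frac{h(\sigma)-h(\xi)}{\sigma-\xi}-h'(\xi)\ge\frac{\tmu\gamma}{2t}(\sigma-\xi),
  \qquad
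  \frac{h(-\sigma)-h(\xi)}{\sigma+\xi}+h'(\xi)\ge\frac{\tmu\gamma}{2t}(\sigma+\xi).
\]
Each difference quotient is at most $\Gamma$. Adding the inequalities gives
$2\Gamma\ge\tmu\gamma\sigma/t$.
\end{proof}

The next lemma removes $L$ and $r$ from the rate.

\begin{lemma}\label{lem:prefactor}
If $f$ is convex and lower stable, then
$r^2\norm{\nabla^2f(x)}\le6e\,\delta_0/\tmu^2$ for every $x\in\calS_0$.
\end{lemma}
\begin{proof}
Fix $y\in\calS_0$. For $z\in[0,1]$, let
\[
  u(z)=f(y+z(x-y))-f(w^*),\qquad E(z)=u(0)-u(z)+zu'(z).
\]
The function $u$ is convex with values in $[0,\delta_0]$. For $z<1$ this gives
$u'(z)\le\delta_0/(1-z)$, and hence $E(z)\le\delta_0/(1-z)$. Lower stability
gives
\[
  E(z)\ge\tfrac{\tmu}{2}z^2u''(z)=\tfrac{\tmu}{2}zE'(z),
\]
so $z^{-2/\tmu}E(z)$ is non-increasing on $(0,1]$. Comparing $z=1$ with
$z=2/(2+\tmu)$,
\[
  E(1)\le(1+\tmu/2)^{2/\tmu}\,\frac{2+\tmu}{\tmu}\,\delta_0\le\frac{3e\delta_0}{\tmu}.
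\]
Therefore
$\norm{y-x}^2_{\nabla^2f(x)}=u''(1)\le2E(1)/\tmu\le6e\delta_0/\tmu^2$.
Averaging over $y=w^*\pm rv$ for a unit vector $v$ gives
$r^2\,v^\top\nabla^2f(x)v\le6e\delta_0/\tmu^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\delta_K>0$, and apply Proposition~\ref{prop:potential} with
Lemma~\ref{lem:stable-growth}. Under upper stability,
$\lceil2eA\rceil=\lceil2/e\rceil=1$ and $2/\alpha=8\tL$. Under lower stability,
$\lceil2eA\rceil=\lceil4e/\tmu\rceil\le12/\tmu$ and $2/\alpha=2$. Thus
$N\le Q\log(3Lr^2/\delta_K)$, which is~\eqref{eq:main}. Under lower stability,
Lemma~\ref{lem:prefactor} lets us use~\eqref{eq:main} with
$L=6e\delta_0/(\tmu r)^2$. Since $18e<50$, this proves~\eqref{eq:main-relative}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:combined}]
Assume $\delta_K>0$. We first recall the usual sub-linear argument, which
\citet{mishkin2025} also use. Convexity gives
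$\norm{\nabla f(w_k^+)}\ge\norm{\nabla f(w_k)}\ge\delta_k/R$. By
Lemma~\ref{lem:armijo}, $\delta_{k+1}\le\delta_k-\delta_k^2/(2LR^2)$. Hence
$1/\delta_{k+1}\ge1/\delta_k+1/(2LR^2)$, and $\delta_j\le2LR^2/j$ for $j\ge1$.

Stability is inherited by smaller sub-level sets.
Applying~\eqref{eq:main-relative} to the run that starts at $w_{k+1}$ gives
\[
  (k+1)\,e^{n_k/Q}\le Z:=\frac{100LR^2}{\tmu^2\delta_K}\qquad(0\le k<K).
\]
In particular, $K\le Z$. Taking square roots and summing,
\[
  \sum_{k=0}^{K-1}e^{n_k/(2Q)}\le\sqrt Z\sum_{j=1}^Kj^{-1/2}\le2\sqrt{ZK}\le2Z.
\]
Multiply by $\tmu^2/100$ and add $K\le2LR^2/\delta_K$ to conclude.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:qsc}]
Let $t<\sigma\le1/M$, so that $[\xi,\xi+\sigma]\subseteq[-\sigma,\sigma]$. From
$h'''\ge-Mh''$ we get $h''(\xi+s)\ge(\gamma/t)e^{-Ms}$ for $s\ge0$. Hence
\[
  2\Gamma\ge h'(\xi+\sigma)-h'(\xi)\ge\frac\gamma t\int_0^\sigma e^{-s/\sigma}\,ds
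  \ge\frac{\gamma\sigma}{2t}.
\]
This is $(4,1,1/M)$-growth. Apply Proposition~\ref{prop:potential} and note
that $\lceil8e\rceil=22$.
\end{proof}

\subsection{Convergence for Non-Convex Functions: Proofs}

Bernstein's inequality states that a real polynomial $P$ of degree at most $n$
satisfies $|P'(s)|\le n(1-s^2)^{-1/2}\max_{[-1,1]}|P|$ for $|s|<1$
\citep[Section 5.1]{borwein1995}. We use it at the midpoint of an interval.

Suppose $\sigma>t$. Set $\ell=\sigma-t$ and
$I=[\xi-\ell,\xi+\ell]\subseteq[-\sigma,\sigma]$. Let $P$ be the Taylor
polynomial of $h'$ at $\xi$ of degree $p-1\ge1$. Then $P'(\xi)=\gamma/t$ and
\begin{equation}\label{eq:taylor}
  \max_I|P|\le\Gamma+H_p\ell^p/p!.
\end{equation}
If $\max_I|P|\le2\Gamma$, then Bernstein's inequality gives
$\gamma(\sigma-t)/t\le2(p-1)\Gamma$. Adding $\gamma\le\Gamma$, we conclude that
\begin{equation}\label{eq:bernstein}
  \max_I|P|\le2\Gamma\quad\Longrightarrow\quad\Gamma\ge\frac{\gamma\sigma}{2pt}.
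\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Assume $\delta_K>0$ and set $\tau=(p!\,\delta_K/(H_pr))^{1/p}$, with
$\tau=\infty$ if $H_p=0$. At each teleported point, Lemma~\ref{lem:layers} gives
$\gamma\ge\delta_K/r$. So for $t<\sigma\le\tau$,
\[
  H_p\ell^p/p!\le\delta_K/r\le\Gamma.
\]
By~\eqref{eq:taylor} and~\eqref{eq:bernstein}, $f$ has $(2p,1,\tau)$-growth at
these points. Now use Proposition~\ref{prop:potential} with
$\lceil4ep\rceil\le11p$, $(p!)^{1/p}\ge p/e$, and $11e<30$:
\[
  N\le30\Big(\frac{H_pr^{p+1}}{\delta_K}\Big)^{1/p}+22p\log\frac{3Lr^2}{\delta_K}.
\]
One of the two terms is at least $N/2$, which gives the first claim. For a
polynomial of degree at most $p$, the first term vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Consider the decreasing sequence of compact sets
\[
  Z_p=\{(w,v):w\in\calS_0,\ \norm v=1,\ D^jf(w)[v]^j=0\text{ for }1\le j\le p\}.
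\]
By analyticity, a point in their intersection would give a line on which $f$ is
constant. This contradicts coercivity. Hence $Z_p=\emptyset$ for some $p\ge2$,
which we fix. By compactness, $\max_{1\le j\le p}|D^jf(w)[v]^j|$ is bounded away
from zero over $w\in\calS_0$ and unit $v$.

The polynomial $z\mapsto P(\xi+\ell z)$ has coefficients
$h^{(j)}(\xi)\ell^{j-1}/(j-1)!$ for $1\le j\le p$. All norms on polynomials of
degree less than $p$ are equivalent. So there is $c_0>0$, depending only on $f$
and $w_0$, such that $\max_I|P|\ge c_0\ell^{p-1}$ whenever $\ell\le1$.

Choose $\tau\in(0,1]$ with $H_p\tau/p!\le c_0/2$. For $t<\sigma\le\tau$, the
remainder in~\eqref{eq:taylor} is at most $\frac12\max_I|P|$, so
$\max_I|P|\le2\Gamma$. By~\eqref{eq:bernstein}, $f$ has $(2p,1,\tau)$-growth.
Proposition~\ref{prop:potential} now gives
$\delta_K\le3Lr^2e^{r/(2\tau)}e^{-N/(22p)}$.
\end{proof}

\subsection{Approximate Teleportation: Proofs}

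\begin{proof}[Proof of Corollary~\ref{cor:approx}]
We apply Proposition~\ref{prop:potential} with $\tau=\infty$. In the first
case, Lemma~\ref{lem:stable-growth} gives $\alpha=1$ and block length
$\lceil4e/(\tmu\theta^2)\rceil\le12/(\tmu\theta^2)$. In the second case
$H_p=0$, so~\eqref{eq:taylor} and~\eqref{eq:bernstein} give
$(2p,1,\infty)$-growth at every non-stationary point of $\calS_0$. The block
length is then at most $12p/\theta^2$. In the third case, Bernoulli's
inequality gives $\theta^{1+4\tL}\ge\theta^{5\tL}\ge3/4>2/e$. So the block
length is one, and $2/\alpha=8\tL$.
\end{proof}

\section{LOWER BOUNDS: PROOFS}

In this appendix, constants are absolute unless they carry a subscript $j$
or $p$.

\subsection{A Convex Function with Rotating Level Sets}

Let $(\rho,\varphi)$ be polar coordinates on $\R^2$, with orthonormal frame
$e_\rho,e_\varphi$. For $\beta>0$, set
\[
  B=1+\beta^2,\qquad\psi=\varphi-\beta\log\rho,\qquad
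  e_1=\frac{e_\rho+\beta e_\varphi}{\sqrt B},\qquad
  e_2=\frac{e_\varphi-\beta e_\rho}{\sqrt B}.
\]
Then $\nabla\psi=\sqrt B\,e_2/\rho$. Consider a function $\rho^2F(\psi)$, where
$F$ has period $2\pi/5$. In the polar frame, its gradient is
$\rho(2F-\beta F',F')$. Its Hessian has diagonal entries
$2F-3\beta F'+\beta^2F''$ and $2F-\beta F'+F''$, and off-diagonal entry
$F'-\beta F''$. In the frame $(e_1,e_2)$, the gradient and Hessian are
therefore $\rho\,g[F]$ and $\mathcal H[F]$, where
\begin{equation}\label{eq:frame}
  g[F]=\frac1{\sqrt B}\begin{pmatrix}2F\\BF'-2\beta F\end{pmatrix},\qquad
  \mathcal H[F]=\begin{pmatrix}2F-\beta F'&F'\\F'&2F-3\beta F'+BF''\end{pmatrix}.
\end{equation}

We now choose $F$. On $(-2\pi/5,0)$, let
\[
  q(\psi)=\tan\Big(a-\frac{1-\beta}{B}\Big(\psi+\frac\pi5\Big)\Big),
\]
and extend $q$ with period $2\pi/5$. We call the multiples of $2\pi/5$
\emph{corners}. Near $(a,\beta)=(0,0)$, the integral of $q+\beta$ over a period
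is continuous in $(a,\beta)$ and strictly increasing in $a$. It vanishes at
$(0,0)$. So for small $\beta>0$ we can choose $a$ to make this integral zero,
with $a\to0$ as $\beta\to0$.

In this limit, the one-sided values $q_\pm=q(0\pm)$ tend to $\pm\tan(\pi/5)$,
and $(1+q_-q_+)/(1+q_-^2)$ tends to $\cos(2\pi/5)$. Since $\tan(\pi/5)<3/4$ and
$\cos(2\pi/5)<1/3$, we may fix $\beta\in(0,1/7)$ such that
\begin{equation}\label{eq:q}
  |q|\le\frac34,\qquad q_-<0<q_+,\qquad\frac{1+q_-q_+}{1+q_-^2}<\frac13.
\end{equation}
Define
\[
  F(\psi)=\exp\Big(\frac2B\int_0^\psi(q+\beta)\Big).
\]
This function is positive, periodic, and Lipschitz, with $F(0)=1$. It is smooth
on each closed interval between consecutive corners, and $F'$ jumps upwards at
each corner.

Between corners, $BF'=2(q+\beta)F$ and $Bq'=-(1-\beta)(1+q^2)$. Substituting
into~\eqref{eq:frame},
\[
  g:=g[F]=\frac{2F}{\sqrt B}\begin{pmatrix}1\\q\end{pmatrix},\qquad
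  \mathcal H[F]=\frac{2F}{B}
  \begin{pmatrix}1-\beta q&q+\beta\\q+\beta&\beta+\beta q+(1+\beta)q^2\end{pmatrix}.
\]
The last matrix has a positive first entry, and its determinant is
\[
  \beta(1+q^2)\big(1-\beta-(1+\beta)q\big)\ge\beta(1-7\beta)/4>0.
\]
Hence $\mathcal H[F]\succeq2\mu I$ between corners, for an absolute constant
$\mu>0$. Also, the function $\Psi=\norm g^2/F=4F(1+q^2)/B$ satisfies
\begin{equation}\label{eq:Psi}
  (\log\Psi)'=\frac2B\big(q+\beta-(1-\beta)q\big)=\frac{2\beta(1+q)}{B}
  \ge\frac{\beta}{2B}
\end{equation}
between corners. So $\Psi$ increases towards its supremum $\Psi(0-)$ on each
period.

To round the corners, fix a smooth probability density $\zeta$ supported in
$[-1,1]$. For small $\omega>0$, let
\[
  \zeta_\omega=\omega^{-1}\zeta(\cdot/\omega),\qquad F_\omega=\zeta_\omega*F,\qquad
  f_\omega=\rho^2F_\omega(\psi),\qquad f_\omega(0)=0.
\]
Since $F$ is Lipschitz, $|F_\omega^{(j)}|\le C_j\omega^{1-j}$ for $j\ge1$. The
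expressions in~\eqref{eq:frame} are linear with constant coefficients. Thus
$g_\omega:=g[F_\omega]=\zeta_\omega*g$. Likewise, $\mathcal H[F_\omega]$ is an
average of the matrices $\mathcal H[F]$ between corners, plus a non-negative
term in the last diagonal entry from the jumps of $F'$. Away from the origin,
it follows that
\begin{equation}\label{eq:hessian-omega}
  2\mu I\preceq\nabla^2f_\omega\preceq(C/\omega)I,\qquad
  \norm{\nabla f_\omega}\le C\rho.
\end{equation}
As $f_\omega$ is $C^1$ on $\R^2$, it is $2\mu$-strongly convex and
$f_\omega\ge\mu\rho^2$.

\begin{lemma}\label{lem:short}
There are constants $C_*,\omega_0>0$ such that the following holds for
$\omega\le\omega_0$. If $x\ne0$ maximizes $\norm{\nabla f_\omega}$ on its level
set, then every $\eta>0$ satisfying~\eqref{eq:armijo} for $f_\omega$ at $x$
obeys
\[
  \tfrac\eta2\norm{\nabla f_\omega(x)}^2\le C_*\,\omega f_\omega(x).
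\]
\end{lemma}
\begin{proof}
\emph{Locating the maximizer.}
We have $\norm{\nabla f_\omega}^2=f_\omega\,\Psi_\omega(\psi)$, where
$\Psi_\omega=\norm{g_\omega}^2/F_\omega$. Every value of $\psi$ occurs on every
positive level set, so $\psi_*=\psi(x)$ maximizes $\Psi_\omega$. The
Cauchy--Schwarz inequality gives $\Psi_\omega\le\zeta_\omega*\Psi$.

Let $\ell(\psi)$ be the distance from $\psi$ to the next corner on its right.
By~\eqref{eq:Psi} and piecewise smoothness, there are $c,C>0$ such that, away
from corners,
\[
  \Psi\le\Psi(0-)-c\,\ell,\qquad\norm{g-g(0-)}+|F-1|\le C\ell.
\]
The second inequality gives $\Psi_\omega(-\omega)=\Psi(0-)+O(\omega)$. Therefore
\[
  \Psi(0-)-O(\omega)\le\Psi_\omega(\psi_*)\le\Psi(0-)-c\,(\zeta_\omega*\ell)(\psi_*),
\]
and so $(\zeta_\omega*\ell)(\psi_*)=O(\omega)$. It follows that
$g_\omega(\psi_*)=g(0-)+O(\omega)$. It also follows that $\psi_*$ is within
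$C'\omega$ of a corner, for some constant $C'$.

For $\lambda>0$ and an integer $j$, the map
$(\rho,\varphi)\mapsto(\lambda\rho,\varphi+\beta\log\lambda+2\pi j/5)$ is a
rotation followed by a dilation by $\lambda$. It multiplies $f_\omega$ by
$\lambda^2$, so it preserves the set of step-sizes
satisfying~\eqref{eq:armijo}. We may thus assume $\rho(x)=1$ and
$|\psi_*|\le C'\omega$.

\emph{Bounding the step-size.}
Let $\Lambda=(C'+2)/(2|q_-|)$ and $y=x-\Lambda\omega\nabla f_\omega(x)$. Using
$\nabla\psi(x)=\sqrt B\,e_2$ and $g(0-)=(2/\sqrt B)(1,q_-)^\top$,
\[
  \psi(y)=\psi_*+2|q_-|\Lambda\omega+O(\omega^2).
\]
For small $\omega$, this lies in $[\omega,(2C'+3)\omega]$. Hence
$g_\omega(\psi(y))=g(0+)+O(\omega)$. The radii and frames at $x$ and $y$ differ
by $O(\omega)$. So, by~\eqref{eq:q},
\[
  \frac{\langle\nabla f_\omega(y),\nabla f_\omega(x)\rangle}{\norm{\nabla f_\omega(x)}^2}
  =\frac{1+q_-q_+}{1+q_-^2}+O(\omega)\le\frac13
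\]
once $\omega$ is small enough. By convexity, the rate of descent along the line
is non-increasing. For $\eta\ge\Lambda\omega$ this gives
\[
  f_\omega(x)-f_\omega(x-\eta\nabla f_\omega(x))
  \le\Big(\Lambda\omega+\frac{\eta-\Lambda\omega}{3}\Big)\norm{\nabla f_\omega(x)}^2.
\]
Thus~\eqref{eq:armijo} forces $\eta\le4\Lambda\omega$. Since
$\norm{\nabla f_\omega(x)}^2\le\Psi(0-)f_\omega(x)$, we can take
$C_*=2\Lambda\Psi(0-)$.
\end{proof}

From now on, decrease $\omega_0$ so that $\omega_0\le1$ and
$C_*\omega_0\le1/2$.

\subsection{Smoothing at the Minimizer}

\begin{lemma}\label{lem:hard}
There is a constant $\bar C$ such that, for all $\omega\le\omega_0$ and
$K\ge1$, there are $f\in C^\infty(\R^2)$ and $w_0$ with
\[
  \mu I\preceq\nabla^2f\preceq(\bar C/\omega)I,\qquad
  \tfrac34\le\delta_0\le1,\qquad r^2\le1/\mu,
\]
for which teleporting at every iteration gives
$\delta_K\ge\frac12(1-C_*\omega)^K$. If $\omega\le\omega_0/K$, then also
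$H_p\le C_p\omega^{-p}$ for every $p\ge2$.
\end{lemma}
\begin{proof}
Fix a smooth, convex, non-decreasing $\chi$ with $\chi(s)=3/4$ for $s\le1/2$
and $\chi(s)=s$ for $s\ge1$. Such a function is obtained by mollifying
$\max\{3/4,s\}$, and it satisfies $\chi(s)\ge s$. Set
\[
  \nu=\tfrac14(1-C_*\omega)^K,\qquad u=f_\omega-\tfrac\mu2\rho^2,\qquad
  f=\tfrac\mu2\rho^2+\nu\chi(u/\nu).
\]
The function $u$ is convex and $u\ge f_\omega/2\ge\mu\rho^2/2$. Near the origin
$f=\mu\rho^2/2+3\nu/4$, so $f$ is smooth everywhere. Away from the origin,
\[
  \nabla^2f=\mu I+\chi'(u/\nu)\nabla^2u+\nu^{-1}\chi''(u/\nu)\nabla u\nabla u^\top.
\]
Where the last term is non-zero, $u\le\nu$ and so
$\norm{\nabla u}^2=O(\rho^2)=O(\nu)$. Together with~\eqref{eq:hessian-omega},
this proves the Hessian bounds. The minimizer is $w^*=0$, with value $3\nu/4$.
Choose $w_0$ with $f(w_0)=1$. The bounds on $\delta_0$ and $r$ follow from
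$\nu\le1/4$ and $f\ge f_\omega\ge\mu\rho^2$.

On $\{f_\omega\ge2\nu\}$ we have $u\ge\nu$, so $f=f_\omega$. In particular,
$f=2\nu$ on the boundary of the compact convex set $\{f_\omega\le2\nu\}$, and
convexity gives $f\le2\nu$ inside it. Thus $f$ and $f_\omega$ have the same
level sets and gradients above the value $2\nu$.

Suppose $f(w_k)>2\nu$. An interior solution of~\eqref{eq:teleport} would
satisfy $\nabla^2f\,\nabla f=0$ and hence $\nabla f=0$, which is impossible for
a maximizer. So $w_k^+$ maximizes $\norm{\nabla f_\omega}$ on the level set
$\{f_\omega=f(w_k)\}$. Since $f\ge f_\omega$, the step-size $\eta_k$ also
satisfies~\eqref{eq:armijo} for $f_\omega$. Lemmas~\ref{lem:armijo}
and~\ref{lem:short} give
\[
  f(w_{k+1})=f(w_k)-\tfrac{\eta_k}{2}\norm{\nabla f(w_k^+)}^2\ge(1-C_*\omega)f(w_k).
\]
By induction, $f(w_k)\ge(1-C_*\omega)^k\ge4\nu$ for all $k\le K$. Therefore
$\delta_K\ge4\nu-3\nu/4\ge2\nu$, as claimed.

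Finally, let $\omega\le\omega_0/K$. Bernoulli's inequality gives
$\nu\in[1/8,1/4]$. Where $u<\nu/2$, the function $f$ is quadratic. On the rest
of $\calS_0$, the radius $\rho$ lies between two positive absolute constants,
so the derivatives of $u$ of order $j\ge1$ are $O_j(\omega^{1-j})$. By the
chain rule, a derivative of $\nu\chi(u/\nu)$ of order $p+1$ is a sum of
products of $m\ge1$ derivatives of $u$ whose orders add up to $p+1$. The
coefficients are $O_p(1)$, and each product is
$O_p(\omega^{m-p-1})=O_p(\omega^{-p})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Q_0=24\bar C/(\mu\omega_0)$ and apply Lemma~\ref{lem:hard} with
$\omega=24\bar C/(\mu Q)\le\omega_0$. With $L=\bar C/\omega$, we have
\[
  L/\mu=Q/24\le\min\{\tL,1/\tmu\}.
\]
Both $2D_f(y,x)$ and $\norm{y-x}^2_{\nabla^2f(x)}$ lie between
$\mu\norm{y-x}^2$ and $L\norm{y-x}^2$. Hence~\eqref{eq:upper}
and~\eqref{eq:lower} hold. Also $Lr^2\le Q/24\le Q\delta_0$. Since
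$C_*\omega\le1/2$ and $\delta_0\le1$,
\[
  \delta_K\ge\tfrac12e^{-2C_*\omega K}\delta_0,
\]
which has the stated form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower-smooth}]
Apply Lemma~\ref{lem:hard} with $\omega=\omega_0/K$ and $L=\bar C/\omega$. Then
$(1-C_*\omega)^K\ge1/2$, so $\delta_K\ge1/4\ge\delta_0/4$. Moreover,
\[
  Lr^2\le\frac{\bar CK}{\mu\omega_0},\qquad
  H_pr^{p+1}\le C_p\,\mu^{-(p+1)/2}\omega_0^{-p}K^p.
\]
The remaining claims follow from $\delta_0\ge3/4$.
\end{proof}

\end{document}
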